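# Tracking Control of Unknown Systems in Canonical Form with Almost Logarithmically Many Exact Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered learning saves training data, but usually relies on a feedback loop that reads the state continuously. This article counts all measurements, whether they serve learning or feedback. We consider single-input systems in controllable canonical form whose drift and positive input gain are unknown bounded Lipschitz functions with known bounds. The desired trajectory is known and has bounded derivatives, but is otherwise arbitrary. For exact state measurements and no disturbances, we show that any measurement budget growing faster than $\ln T$ in the operating time $T$ suffices to drive the tracking error to zero, uniformly over the class and with bounded input. Conversely, for system order at least two and sufficiently large class bounds, every deterministic controller with these properties needs such a budget. For a fixed tolerance, $O(\ln T)$ measurements suffice. If the dynamics also have Lipschitz gradients, $O(\ln^2T)$ measurements suffice with a positive minimum inter-event time. For a fixed tolerance under small noise and disturbances, the measurement rate vanishes with their size.

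## I. Introduction

Learning-based control is attractive when no first-principles model is available, and its main expense is data. Umlauft and Hirche [1] reduce this expense for Gaussian process (GP) models by acquiring a training point only when the model is too uncertain to certify progress. This raises the question of how many measurements an unknown plant really requires.

The question is meaningful only if the feedback measurements are counted too. The controller in [1] reads the state continuously, and with such access a sliding mode controller tracks without any training data.

Once everything is counted, one expects the number of measurements to grow almost linearly in the operating time $T$. An unstable plant amplifies model errors exponentially while it is unobserved, whereas the uniform error of a model of a Lipschitz function decays only polynomially in the number of samples.

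In the noiseless setting specified below, the threshold is nevertheless $\ln T$. The reason is that the controller does not need an accurate model. It needs finitely many input segments that connect the points of a grid very accurately, and the cost of producing one such segment is doubly logarithmic in the accuracy.

### A. Related work

The asymptotic tracking result of [1] assumes a known input gain, a bound on a kernel norm of the drift, continuous state feedback and noiseless samples of the highest state derivative. Its lower bound on the inter-event time corresponds to $O(T)$ training points. Later work treats unknown gains in safety filters [2] and joint triggers for control and learning under computational delay [3]. These articles exclude Zeno behavior, but do not determine the necessary number of measurements.

Without a global model, systems of this type can be controlled by fast periodic sampling [4], [5], [6]. Event-triggered funnel control saves input updates while monitoring the output continuously [7]. Self-triggered control [8] and model-based networked control [9] use a given model to postpone measurements, and [10] relearns a linear model to reduce communication. We are not aware of an earlier sublinear bound on the total number of measurements for tracking arbitrary trajectories with a nonparametric, possibly unstable plant.

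Limits of feedback under Lipschitz uncertainty are established in [11] for discrete time and in [12] for a fixed sampling period. Data-rate theorems [13] count bits instead of measurements.

Several ingredients of our proofs have precedents. Finite libraries of motions are used in planning [14], and stored inputs in iterative learning control [15]. Our local estimates follow the idea of [4], [5], and our epochs are an exponential doubling trick [16]. The Appendix combines consistent model selection [17] with a rank argument related to the eluder dimension [18] and to the analysis of Broyden's method [19]. The lower bound is similar in spirit to bounds on the convergence order of root finding [20].

### B. Contribution and structure

The main contribution is the exact threshold for the measurement budget in the noiseless case (Corollary 2). For order $n\ge2$ and class bound $L\ge5n$, a deterministic controller with bounded input can achieve uniform asymptotic tracking within a budget $\Phi(T)$ if and only if $\Phi(T)/\ln T\to\infty$. The controller needs neither the input gain nor derivative measurements. The necessity already holds for arbitrarily small $C^s$ perturbations of one plant, for any finite $s$.

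Section II formulates the problem and Sec. III shows how a single motion is learned. Section IV presents the control law, with variants for noise and for a minimum inter-event time. Section V proves the lower bound and Sec. VI concludes.

### C. Notation

The maximum norm is $\|\cdot\|$, and balls and Lipschitz constants refer to it. The $C^s$ norm of a function is the largest supremum norm of its partial derivatives of orders $0,\dots,s$. In Secs. III, IV and the Appendix, $C$ denotes constants depending only on $n$ and $L$, and $C_\varepsilon$ may also depend on $\varepsilon$.

## II. Problem Formulation

Consider the system $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=f(x)+g(x)u$. With the shift matrix $A$ and the last unit vector $b$, it reads

$$\dot x=Ax+b\,\big(f(x)+g(x)u\big),\qquad x\in\mathbb R^n,\ u\in\mathbb R. \tag{1}$$

The functions $f,g$ are unknown, and $L\ge1$ is a known constant.

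**Assumption 1.** The functions $f,g$ are $L$-Lipschitz, $|f|\le L$ and $1/L\le g\le L$.

**Assumption 2.** The desired trajectory $y_d\in W^{n,\infty}$ is known, and its derivatives of orders $0,\dots,n$ are bounded by $L$. Moreover, $\|x(0)\|\le L$.

We write $x_d=(y_d,\dot y_d,\dots,y_d^{(n-1)})$ and $e=x-x_d$. No periodicity is assumed.

**Assumption 3.** The controller is deterministic and receives $x(t_\kappa)$ at times $0=t_0<t_1<\cdots$ without finite accumulation point. From its past measurements and $y_d$, it chooses at time $t_\kappa$ the next time $t_{\kappa+1}\le\infty$ and a measurable input on $[t_\kappa,t_{\kappa+1})$. Its inputs are bounded by some constant $U$.

Thus the loop is open between measurements, and no sensor monitors a trigger condition. For a given controller, define

$$\bar e(t)=\sup\|e(t)\|,\qquad \bar N(T)=\sup\#\{\kappa:t_\kappa\le T\},$$

with suprema over all plants, desired trajectories and initial states in Assumptions 1 and 2. The goal is $\bar e(t)\to0$ with $\bar N$ growing as slowly as possible.

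Measurements are exact unless the following assumption is invoked. The noiseless case is $\delta=0$.

**Assumption 4.** Each measurement has an error of norm at most $\delta$, and a measurable disturbance bounded by $\delta$ is added to $\dot x_n$. The bound $\delta\in[0,1]$ is known, and the suprema above include all such errors and disturbances.

## III. Closed-Loop Learning of a Single Motion

### A. Scaled coordinates

For $0<\tau\le1$, define

$$\|v\|_\tau=\max_i\frac{|v_i|}{\tau^{n-i+1}},\qquad I_t[w]=\int_0^te^{A(t-t')}b\,w(t')\,dt'.$$

Direct calculation gives, for $0<\tau'\le\tau$ and $0\le t\le\tau$,

$$\|v\|\le\tau\|v\|_\tau,\quad \|v\|_{\tau'}\le(\tau/\tau')^n\|v\|_\tau,\quad \|e^{\pm At}v\|_\tau\le3\|v\|_\tau,\quad \|I_t[w]\|_\tau\le\sup|w|. \tag{2}$$

By controllability of $(A,b)$ and rescaling of time, for every $t\in[\tau/4,\tau]$ and $p\in\mathbb R^n$ there is a polynomial $\nu$, linear in $p$, with

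$$I_t[\nu]=p,\qquad \sup_{[0,t]}|\nu|\le C\|p\|_\tau. \tag{3}$$

### B. Docking at a prescribed state

The following procedure, called *docking*, reaches a given state at a given time. Let $R=2^{n+1}+3L+3$.

**Lemma 1.** Consider the system (1) under Assumptions 1 and 4. There exist $\bar h,U>0$, depending only on $n,L$, with the following property. Let $h\le\bar h$, $0<\rho\le h^n$, $\delta\le\rho^{2n+2}$, $\|z\|\le L+1$ and
$$\|x(\sigma)-e^{-Ah}z\|_h\le R.$$
Then a controller achieves $\|x(\sigma+h)-z\|\le\rho$ with $|u|\le U$ and at most $C\ln\ln(1/\rho)$ measurements. These lie in $[\sigma,\sigma+h)$, at least $\rho^2/4$ apart from each other and from $\sigma+h$.

*Proof.* The deviation $d(t)=x(t)-e^{A(t-\sigma-h)}z$ satisfies $\dot d=Ad+b\dot x_n$. Put $q=1+1/(2n)$. Stage $j\ge0$ starts when the remaining time is $\tau_j=h^{q^j}$. The first stage with $\tau_j\le\rho$ is the last one and runs until $\sigma+h$. Every stage has $\tau_j\ge\rho^2$, hence $\delta\le\tau_j^{n+1}$.

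Consider a stage that starts with remaining time $\tau$ and $\|d\|_\tau\le R$. It ends with remaining time $\tau'=\tau^q$, or $\tau'=0$ if it is the last. For small $\bar h$, we have $\tau'\le\tau/4$.

Apply $u=0$ for time $\tau/4$ and then $u=1$ for time $\tau/4$. Let $y^0,y^1,y^2$ be the measurements before, between and after these intervals. Set

$$\hat f=\frac{4(y^1_n-y^0_n)}\tau,\qquad \hat g=\frac{4(y^2_n-2y^1_n+y^0_n)}\tau,$$

clipped to $[-L,L]$ and $[1/L,L]$, respectively. By (2), the deviation $\hat d$ computed from $y^2$ satisfies $\|\hat d-d\|_\tau\le\tau$ and $\|\hat d\|_\tau\le3R+2L+2$.

For the remaining duration $\ell=\tau/2-\tau'$, apply

$$u=(\nu-\hat f)/\hat g,\qquad I_\ell[\nu]=-e^{A\ell}\hat d.$$

By (3), the input is bounded by a constant $U(n,L)$. Hence $\|\dot x\|\le C$, and $f(x(t))$, $g(x(t))$ vary by at most $C\tau$ during the stage. Since $\delta\le\tau^2$, it follows that $|f-\hat f|+|g-\hat g|\le C\tau$ along the trajectory. Thus $|\dot x_n-\nu|\le C\tau$, and by (2) the stage ends with

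$$\|d\|_\tau\le C_1\tau,\qquad C_1=C_1(n,L). \tag{4}$$

Choose $\bar h\le e^{-e}$ with $C_1\bar h^{1/2}\le1$. If another stage follows, then $\|d\|_{\tau^q}\le C_1\tau^{1/2}\le1\le R$, which continues the induction. After the last stage, $\|d\|\le C_1\tau^2\le\rho$.

There are at most $2+\ln\ln(1/\rho)/\ln q$ stages with three measurements each. The spacing follows from $\tau_j\ge\rho^2$. ∎

## IV. Control Law Based on Recorded Inputs

### A. Control law

We first remove the initial error. On $[0,1]$, add to $y_d$ the polynomial of degree at most $2n-1$ whose derivatives of orders below $n$ equal the measured initial error at $t=0$ and vanish at $t=1$. This leaves $y_d$ unchanged for $t\ge1$. After enlarging $L$ by a factor depending only on $n$, we may therefore assume $\|e(0)\|\le\delta$ in this section.

The controller works in epochs. An epoch consists of $M$ steps $[\sigma_k,\sigma_{k+1}]$, $0\le k<M$, of length $h$. Round $x_d(\sigma_k)$ to a point $z_k$ of the grid $h^n\mathbb Z\times h^{n-1}\mathbb Z\times\dots\times h\mathbb Z$, so that $\|z_k-x_d(\sigma_k)\|_h\le1$.

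**Algorithm 1 (one epoch).**

1. Delete all recordings and set $\rho=h^n6^{-M}$.
2. In step $0$, dock at $z_1$ with accuracy $\rho$.
3. In step $k\ge1$, if the pair $(z_k,z_{k+1})$ has no recording, dock at $z_{k+1}$ with accuracy $\rho$ and record the applied input.
4. Otherwise, replay the recorded input without measuring.

### B. Convergence analysis

Let $\bar n=n(n+1)/2$, and decrease $\bar h$ so that $e^{L(1+U)\bar h}\le2$.

**Lemma 2.** Consider the system (1) under Assumptions 1, 2 and 4. Let $h\le\bar h$, $M\ge1/h$, $\delta\le\rho^{2n+2}$ and $\|e(\sigma_0)\|_h\le2^{n+1}$. Then Algorithm 1 keeps $\|e(t)\|\le Ch$, ends with $\|e(\sigma_M)\|_h\le2$, and takes at most $Ch^{-\bar n}\ln M$ measurements.

*Proof.* By (2), $\|x_d(\sigma_k)-e^{-Ah}z_{k+1}\|_h\le3L+3$. Hence Lemma 1 applies to step $k$ whenever $\|e(\sigma_k)\|_h\le2^{n+1}$.

Let $\eta_k=\|x(\sigma_k)-z_k\|$. We show by induction that $\eta_k\le6^{k-1}\rho$ for $1\le k\le M$, which implies $\|e(\sigma_k)\|_h\le2$. A docking step gives $\eta_{k+1}\le\rho$. If step $k$ replays step $l<k$, both steps use the same input and the same grid points. Gronwall's inequality then yields

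$$\eta_{k+1}\le\rho+2(\eta_k+\eta_l+2\delta h)\le2\rho+4\cdot6^{k-1}\rho\le6^k\rho.$$

Within a step, $\|\dot e\|\le C$, so $\|e\|\le Ch$ throughout.

There are at most $Ch^{-\bar n}$ possible grid points. Each has at most $C$ possible successors, because $\|z_{k+1}-e^{Ah}z_k\|_h\le L+4$. Thus at most $Ch^{-\bar n}$ dockings occur. Since $\ln(1/\rho)\le(n+2)M$, each takes at most $C\ln M$ measurements. ∎

**Theorem 1.** Consider the system (1) of any order $n\ge1$ under Assumptions 1 and 2 in the noiseless case. There are controllers satisfying Assumption 3, with $U$ depending only on $n,L$, that achieve the following.

(a) For any $\varepsilon\in(0,1]$: $\bar e(t)\le\varepsilon$ for $t\ge1$, and $\limsup_{T\to\infty}\bar N(T)/\ln T\le C\varepsilon^{-\bar n}$.

(b) For any function $\Phi\ge0$ with $\Phi(T)/\ln T\to\infty$: $\bar e(t)\to0$, and $\bar N(T)\le\Phi(T)$ for all large $T$.

*Proof.* Let epoch $j\ge0$ cover $[S_{j-1},S_j]$, where $S_{-1}=0$ and $S_j=2^{2^j}$. Use step lengths $h_j\le\bar h$ that are powers of $1/2$, with $h_j\in\{h_{j-1},h_{j-1}/2\}$. Since $\|e\|_h\le2$ implies $\|e\|_{h/2}\le2^{n+1}$, Lemma 2 applies to all epochs in turn. For $S_{j-1}\le T<S_j$ and $j\ge1$, we obtain

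$$\bar e(T)\le Ch_j,\qquad \bar N(T)\le Ch_j^{-\bar n}\sum_{i\le j}\big(2^i+\ln(1/h_i)\big),\qquad \ln T\ge2^{j-1}\ln2.$$

A constant step length of order $\varepsilon$ proves (a).

For (b), fix $h_0$. Since $h_i\ge2^{-i}h_0$, we have $\bar N(T)\le C_2h_j^{-\bar n}\ln T$, where $C_2$ does not depend on when the step length is halved. Halve it at the start of epoch $j$ exactly if

$$C_2(h_{j-1}/2)^{-\bar n}\le\inf_{T\ge S_{j-1}}\Phi(T)/\ln T.$$

The right side is nondecreasing and tends to infinity. Hence $h_j\to0$, and the budget is respected from the first halving onward. ∎

### C. Ultimate boundedness for noisy measurements

Noise limits the accuracy of docking and thereby the length of an epoch.

**Corollary 1.** Consider the system (1) under Assumptions 1, 2 and 4. For every $\varepsilon\in(0,1]$ there is $\delta_0>0$ such that, for $0<\delta\le\delta_0$, a controller satisfying Assumption 3 achieves $\bar e(t)\le\varepsilon$ for $t\ge1$ and

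$$\bar N(T)\le C_\varepsilon\Big(1+\frac T{\ln(1/\delta)}\Big)\ln\ln(1/\delta).$$

Its inter-event times are at least $\delta$.

*Proof.* Fix $h$ of order $\varepsilon$. In every epoch, use the largest $M$ with $(h^n6^{-M})^{2n+2}\ge\delta$. For small $\delta$, this $M$ is of order $\ln(1/\delta)$ and exceeds $1/h$. Apply Lemma 2 to each epoch, and note that $\rho^2/4\ge\delta$. ∎

### D. A positive minimum inter-event time

The measurements in Theorem 1 come in increasingly dense bursts. For smoother plants, a polylogarithmic count is possible without bursts.

**Theorem 2.** Consider the system (1) under Assumptions 1 and 2 in the noiseless case, and let $f,g$ have $L$-Lipschitz gradients. For every $\varepsilon\in(0,1]$, a controller satisfying Assumption 3 achieves $\bar e(t)\le\varepsilon$ for $t\ge1$ and $\bar N(T)\le C_\varepsilon\ln^2T$ for $T\ge2$. Its inter-event times are at least $\varepsilon/C$.

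The proof is given in the Appendix.

## V. Necessary Number of Measurements

We now modify the plant after each measurement while preserving all earlier data exactly. Informally, each measurement can multiply the number of digits known to the controller only by a constant. Holding one set point therefore costs order $\ln T$ measurements, and this cost recurs at each new set point.

### A. Test scenario

Let $n\ge2$, $L\ge5n$, and let $s\ge2$ be an integer. Fix a controller with input bound $U$. Choose a smooth $f_0$ with $|f_0|\le4n$ and $|\partial_if_0|\le1$ that equals $x_1+\dots+x_n$ on $Q=[-3,3]^n$.

For any $0<\eta\le1/(2+2U)$, let $\mathcal F$ be the set of smooth plants with
$$\|f-f_0\|_{C^s}\le\eta,\qquad\|g-1\|_{C^s}\le\eta.$$
These satisfy Assumption 1, and

$$\tfrac12\le\partial_if+u\,\partial_ig\le\tfrac32\qquad\text{on }Q,\text{ for }|u|\le U. \tag{5}$$

Up to and including Theorem 3, $\bar e$ and $\bar N$ refer only to plants in $\mathcal F$. Each measurement may also return the values and all derivatives of $f,g$ at the measured state. Both conventions strengthen the lower bound. Suppose that

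$$\bar e(t)\le1\ \text{ for }t\ge\bar t,\qquad \bar e(t)\le\varepsilon\ \text{ for all large }t, \tag{6}$$

where $\varepsilon$ is small depending on $n,U,\bar t$. The horizon $T$ is large depending on all these data. In particular, $T/4\ge\bar t$ and $\bar e(t)\le\varepsilon$ for $t\ge T/4$. We may assume $\bar N(T)\le T$, since otherwise the desired bound holds for this $T$.

*Desired trajectory.* Put $J=\lfloor1/(20\varepsilon)\rfloor$ and $H=T/(4J)$. For $i=1,\dots,J$, define

$$c_i=20i\varepsilon,\qquad T_i=T/2+2(i-1)H,\qquad \mathbb B_i=\{x\in Q:|x_1-c_i|\le8\varepsilon,\ |x_2|\le8\varepsilon\}.$$

Choose a smooth $y_d$, constant after time $T_J+H$, with $0\le\dot y_d\le2\varepsilon$ and derivatives of orders $2,\dots,n$ bounded by one, such that

- $y_d=-2$ on $[0,T/4]$;
- $\dot y_d=2\varepsilon$ on each $[T_i-1,T_i+2]$;
- $y_d=c_i$ on each $[T_i+3,T_i+H]$.

Let $x(0)=x_d(0)$.

*Unvisited boxes.* Start with the plant $(f_0,1)$. On $[0,\bar t]$, $|\dot x_2|$ is bounded by a constant $V_1(n,U,\bar t)$. The boxes are $4\varepsilon$ apart, so visits to different boxes are separated in time by at least $\min\{1/4,2\sqrt{\varepsilon/V_1}\}$. For small $\varepsilon$, at least $J/2$ boxes are therefore not visited during $[0,\bar t]$. We treat these boxes in increasing order.

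Fix such a box $\mathbb B_i$ and the current plant in $\mathcal F$. Choose an interval $[t_-,t_0]\subset[T_i,T_i+1]$ of length $1/(2T)$ without measurements. From now on, $t_1<t_2<\cdots$ denote the measurement times after this $t_0$. Put $\bar x=x_1(t_-)$.

A *modification* adds to $f,g$ smooth functions with compact support in the interior of $\Omega=\mathbb B_i\cap\{x_1>\bar x\}$. The trajectory avoids $\Omega$ up to time $t_-$. Indeed, it misses the box on $[0,\bar t]$, satisfies $x_1\le y_d(T_i-1)+\varepsilon\le x_1(T_i)$ on $[\bar t,T_i-1]$, and has increasing $x_1$ on $[T_i-1,t_-]$. Modifications therefore change nothing up to time $t_-$.

For every modified plant in $\mathcal F$, the tracking bound gives $x_2\ge\varepsilon$ on $[t_-,T_i+2]$, and $x_1(t)\ge y_d(T_i+2)-\varepsilon\ge x_1(T_i+1)$ afterwards. Hence

$$x_1(t)\ge\bar x+\varepsilon/(2T)\qquad\text{for }t\in[t_0,T_i+H]. \tag{7}$$

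On $[t_-,T_i+H]$, the state stays in the *inner box* given by $|x_1-c_i|\le7\varepsilon$, $|x_2|\le3\varepsilon$ and $\|x\|\le2$. Its speed there is at most a constant $V(n,U)$.

*A growing variation.* Let $\varphi(x_1)$ be zero for $x_1\le\bar x+\varepsilon/(8T)$, one for $x_1\ge\bar x+\varepsilon/(4T)$, and linear in between. Along the current trajectory, let $\alpha=\nabla f+u\nabla g$, and define $v$ by

$$\dot v=(A+b\alpha^\top)v+b\,\varphi(x_1(t)),\qquad v(t_-)=0.$$

By (5), all components of $v$ are nonnegative and nondecreasing. As $\varphi=1$ on $[t_0-1/(4T),t_0]$, each component of $v(t_0)$ is at least $(4T)^{-n}/n!$. Since $n\ge2$, each component of $\dot v$ is at least $\min_jv_j$. With $\rho_0=T^{-n-1}$, this yields

$$\min_jv_j(t)\ge\rho_0\,e^{t-t_0}\qquad\text{for }t\in[t_0,T_i+H]. \tag{8}$$

### B. Modifications that preserve the data

Let $0<\rho\le\rho_0$ and $t_k\le T_i+H$. We call the plant *$\rho$-separated up to $t_k$* if, for all $0\le j,l\le k$,

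$$t_k-t_0\le\ln(1/\rho),\qquad |x_2(t_j)|\ge\rho,\qquad |x_1(t_j)-x_1(t_l)|\ge\rho\min\{1,|t_j-t_l|\}.$$

This property persists when $\rho$ decreases. As $T$ is large, $k+2$ and every fixed constant are at most $1/\rho$. Write $t^+=\min\{t_{k+1},T_i+H\}$.

Adding a multiple of $\varphi$ to the drift changes the data. We cancel this change by a small transformation of the output coordinate $x_1$, which preserves the canonical form. For a function $\xi(x_1)$, define

$$\mathcal D=\sum_{j<n}x_{j+1}\partial_j,\qquad \Xi=(\xi,\mathcal D\xi,\dots,\mathcal D^{n-1}\xi).$$

**Lemma 3.** There is an integer $K(n)$, and for each integer $B\ge1$ an integer $m(n,B)\ge K+6$, such that the following holds for large $T$. Let the plant be $\rho$-separated up to $t_k$, put $r=\rho^m$, and suppose that no difference $t_j-t_{j-1}$ with $j\le k$ lies in $(r\rho^2,\rho)$. Then there is a smooth $\xi$ with

$$\sup_Q\|\Xi\|\le\rho^{-K},\qquad|\xi'|\le\rho^{-K},\qquad \xi(x_1(t_j))\le v_1(t_k)+r\rho^{-K}\quad(j\le k). \tag{9}$$

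Moreover, for each $\theta\in[0,r^{s+1}]$ there is a modification of $C^s$ norm at most $\rho$ with the following properties.

(i) It changes $f+gu$ by at most $\theta\rho^{-K}$ for $|u|\le U$.

(ii) It preserves $x(t_0),\dots,x(t_k)$ and all data up to $t_k$. Hence it preserves $t_{k+1}$ and the input up to $t^+$.

(iii) For $t_0\le t\le\min\{t^+,t_0+B\ln(1/\rho)\}$, the new trajectory $x^\theta$ satisfies

$$\big\|x^\theta-x-\theta\big(v-\Xi(x)\big)\big\|\le\theta\rho^B,\qquad\|x^\theta-x\|\le r. \tag{10}$$

*Proof.* Call an index $l\le k$ *leading* if $l=0$ or $t_l-t_{l-1}\ge\rho$. The values $x_1(t_l)$ at leading indices are $\rho^2$ apart. Every $t_j$ follows its most recent leading time $t_l$ by at most $kr\rho^2\le r\rho$. The state therefore stays within $r$ of $x(t_l)$ on $[t_l,t_j]$.

*Interpolation.* The function $\mathcal D^j\xi$ equals $x_2^j\xi^{(j)}(x_1)$ plus lower derivatives of $\xi$ with polynomial coefficients. Given vectors $a=(a_l)$ indexed by the leading indices, the equations $\Xi(x(t_l))=a_l$ are thus triangular in $\xi,\dots,\xi^{(n-1)}$. Their diagonal entries have modulus at least $\rho^{n-1}$.

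Solve these equations and multiply the resulting Taylor polynomials by cutoffs of radius $\rho^2/3$ that equal one near the centers. Their sum $\xi_a$ is linear in $a$ and satisfies $\Xi_a(x(t_l))=a_l$. By (7), it vanishes for $x_1\le\bar x+\varepsilon/(4T)$.

*Linearized response.* Define

$$\psi_a(x,u)=\mathcal D\Xi_{a,n}+(f+gu)\,\partial_n\Xi_{a,n}-(\nabla f+u\nabla g)^\top\Xi_a,\qquad \Psi=\theta\varphi-\psi_a.$$

The function $\Psi$ is affine in $u$, so it represents a change of $f$ and $g$. The first $n-1$ components of $\Xi_a$ do not depend on $x_n$, and the chain rule gives

$$\frac d{dt}\Xi_a(x(t))=(A+b\alpha^\top)\,\Xi_a(x(t))+b\,\psi_a(x(t),u(t)).$$

Since $\Xi_a(x(t_-))=0$, the linearized response to $\Psi$ is exactly $\theta v-\Xi_a(x)$.

For some $K_0(n)$, the functions $\Xi_a$ and $\xi_a'$ are bounded on $Q$ by $\|a\|\rho^{-K_0}$. Likewise, the suprema and Lipschitz constants on $Q$ of $\Psi(\cdot,u)$ and of its two coefficients are at most $(\theta+\|a\|)\rho^{-K_0}$. This uses only two derivatives of $f,g$.

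Let $a^*=(v(t_l))_l$. By (5) and $t_k-t_0\le\ln(1/\rho)$, we have $\|a^*\|\le\rho^{-2n}$. Put $K=K_0+2n+1$. Then $\xi=\xi_{a^*}$ satisfies (9), because $v_1$ is nondecreasing. From now on, restrict $a$ to the ball $\|a-\theta a^*\|\le\theta$, on which the bounds for $\Psi$ are at most $\theta\rho^{-K}$.

*Regularization.* Mollify the coefficients of $\Psi$ at radius $r$. Multiply them by a smooth cutoff with values in $[0,1]$ that

- is supported in the interior of $\mathbb B_i\cap\{\|x\|\le5/2\}$;
- vanishes within distance $2r$ of the leading states;
- equals one on the inner box outside the balls of radius $3r$ around these states.

The result $\tilde\Psi$ is a modification and satisfies (i). For a standard choice of cutoff, its derivatives of order $j\le s$ are at most $\theta\rho^{-K-1}r^{-j}$. Its $C^s$ norm is therefore at most $\rho$.

Along the old trajectory, $|\tilde\Psi-\Psi|$ is at most $\theta r\rho^{-K}$ outside the balls of radius $3r$, and at most $2\theta\rho^{-K}$ inside. On a time interval of length $\rho/(4V)$ containing a visit to one of these balls, $|x_2|\ge\rho/2$. The time spent in that ball during the interval is thus at most $12r/\rho$. Summing over the intervals and balls, from $t_-$ to the end of the horizon in (iii), gives

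$$\int|\tilde\Psi-\Psi|\,dt\le\theta r\rho^{-K_1}.$$

Here and below, $K_1$ denotes exponents depending only on $n$ and $B$, and not on $m$.

*Nonlinear response.* Apply the old input to the modified plant, and let $\Delta$ be the change of the trajectory. Gronwall's inequality over a time of at most $1+B\ln(1/\rho)$ gives $\|\Delta\|\le\theta\rho^{-K_1}$. Taylor expansion gives

$$\dot\Delta=(A+b\alpha^\top)\Delta+b\big(\tilde\Psi(x,u)+w\big),\qquad |w|\le\rho^{-1}\|\Delta\|^2+\theta\rho^{-K-2}r^{-1}\|\Delta\|.$$

Consequently, the remainder $\mathcal R_a=\Delta-\theta v+\Xi_a(x)$ satisfies
$$\|\mathcal R_a\|\le\theta\,(r+\theta/r)\,\rho^{-K_1}.$$
Since $\theta\le r^2$, a sufficiently large $m(n,B)$ ensures $\|\mathcal R_a\|\le\theta\rho^{K+B+1}$ and $\|\Delta\|\le r$.

*Exact consistency.* The continuous map $a\mapsto\theta a^*+(\mathcal R_a(t_l))_l$ sends the ball $\|a-\theta a^*\|\le\theta$ into itself. By Brouwer's theorem it has a fixed point, at which $\Delta(t_l)=0$ for all leading $l$.

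As $\tilde\Psi$ vanishes within $2r$ of $x(t_l)$, uniqueness of solutions gives $\Delta(t_j)=0$ for all $j\le k$. The plant is also unchanged near these states. By induction over the measurements, the controller does apply the old input, which proves (ii).

At the fixed point, $\|a-\theta a^*\|\le\theta\rho^{K+B+1}$. Hence $\|\Xi_a-\theta\Xi_{a^*}\|\le\theta\rho^{B+1}$, and (10) follows. ∎

### C. Quantifying the number of measurements

The modifications of Lemma 3 limit the waiting time until the next measurement. They also allow us to keep that measurement separated.

**Lemma 4.** There is an integer $P(n,s)\ge3$ such that the following holds for large $T$. Let the plant be within $C^s$ distance $\eta-\rho_0$ of $(f_0,1)$ and $\rho$-separated up to $t_k$. Suppose that no difference $t_j-t_{j-1}$ with $j\le k$ lies in $(\rho^P,\rho)$. Then
$$t^+-t_0\le P\ln(1/\rho).$$
If $t_{k+1}\le T_i+H$, some modification of $C^s$ norm at most $\rho$ preserves the data up to $t_k$ and makes the plant $\rho^P$-separated up to $t_{k+1}$.

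*Proof.* We may take $m(n,B)$ nondecreasing in $B$. Define successively

$$B_1=K+2,\quad m_1=m(n,B_1),\quad B_2=B_1+2(s+1)m_1,\quad m_2=m(n,B_2),\quad P=(s+1)m_2+B_2.$$

Lemma 3 applies with both $B_1$ and $B_2$, and the modified plants lie in $\mathcal F$.

*Waiting time.* Let $t^*=t_0+B_1\ln(1/\rho)$ and suppose $t^+>t^*$. Apply Lemma 3 with $B_1$ and $\theta=\rho^{(s+1)m_1}$. By (8)–(10), the smallest component $\mu$ of $x^\theta-x$ satisfies

$$\mu(t^*)\ge\theta\,(\rho^{-K-1}-\rho^{-K}-1)\ge2\theta\rho^{-K}.$$

Up to $t^+$, both trajectories have the same input and stay within $\varepsilon$ of $x_d$. The mean value theorem, (5) and property (i) give $\dot\mu\ge\mu-\theta\rho^{-K}\ge\mu/2$ almost everywhere after $t^*$. Thus $\theta e^{(t^+-t^*)/2}\le2\varepsilon\le1$. In all cases, $t^+-t_0\le B_2\ln(1/\rho)$.

Now let $t_{k+1}\le T_i+H$. It remains to establish the two separation inequalities for the new index.

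*Case $t_{k+1}-t_k\le\rho^3$.* No modification is needed. Within time $\rho/(2V)$ of $t_k$, $x_2$ has constant sign and $|x_2|\ge\rho/2$. This gives the bound on $x_2(t_{k+1})$ and the separation from every $t_j$ in that interval. For earlier $t_j$,

$$|x_1(t_{k+1})-x_1(t_j)|\ge\rho^2/(2V)-V\rho^3\ge\rho^3.$$

*Case $t_{k+1}-t_k>\rho^3$.* Apply Lemma 3 with $B_2$, $r=\rho^{m_2}$ and $0\le\theta\le\theta_0:=r^{s+1}$. Consider

$$F_j(\theta)=x_1^\theta(t_{k+1})-x_1(t_j)\quad(j\le k),\qquad F_{k+1}(\theta)=x_2^\theta(t_{k+1}).$$

By (10), $|F_j(\theta)-F_j(0)-\theta\beta_j|\le\theta_0\rho^{B_2}=\rho^P$. The slopes, evaluated at $t_{k+1}$, are
$$\beta_j=v_1-\xi(x_1)\quad(j\le k),\qquad \beta_{k+1}=v_2-\xi'(x_1)x_2.$$

If $|F_j(0)|\ge2r$, then (10) gives $|F_j(\theta)|\ge r\ge\rho^P$ for every $\theta$.

Suppose instead that $|F_j(0)|<2r$. By (8), $v_2\ge\rho$, and hence $v_1(t_{k+1})-v_1(t_k)\ge\rho^4$. Together with (9), this gives

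$$\beta_j\ge\rho^4-3r\rho^{-K}\ge\rho^4/2.$$

The values of $\theta$ with $|F_j(\theta)|<\rho^P$ then lie in an interval of length at most $8\theta_0\rho^{B_2-4}$. As $B_2\ge7$, these at most $k+2$ intervals do not cover $[0,\theta_0]$. Any remaining $\theta$ gives the required modification. ∎

**Theorem 3.** Consider the system (1) with $n\ge2$ and $L\ge5n$ in the noiseless case, and let $s\ge2$. There are $c(n,s)>0$ and $\varepsilon_0(n,U,\bar t)>0$ with the following property. If a controller under Assumption 3 satisfies (6) on $\mathcal F$ with $\varepsilon\le\varepsilon_0$, then

$$\liminf_{T\to\infty}\frac{\bar N(T)}{\ln T}\ge\frac c\varepsilon.$$

*Proof.* In each unvisited box, start with $k=0$ and $\rho=\rho_0$. The plant is $\rho_0$-separated up to $t_0$ because $x_2(t_0)\ge\varepsilon$. Repeat the following two operations.

1. While some difference $t_j-t_{j-1}$ with $j\le k$ lies in $(\rho^P,\rho)$, replace $\rho$ by $\rho^P$.
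2. If $t_{k+1}>T_i+H$, stop. Otherwise, modify the plant as in Lemma 4, replace $\rho$ by $\rho^P$, and increase $k$.

Each modification fixes one further measurement time in $[0,T]$. Since $\bar N(T)\le T$ and $(T+2)\rho_0\le\eta$, induction shows that there are at most $T$ modifications over all boxes, and that Lemma 4 is always applicable.

Each difference causes at most one replacement in the first operation, because it exceeds $\rho$ from then on. When the procedure stops, we therefore have $\ln(1/\rho)\le P^{2k}\ln(1/\rho_0)$. The waiting time bound of Lemma 4 yields

$$\frac T{4J}-1\le P^{2k+1}(n+1)\ln T.$$

Thus $k\ge\ln T/(3\ln P)$ for large $T$.

Modifications in later boxes leave these measurements unchanged. At least $J/2\ge1/(80\varepsilon)$ boxes are treated. For the final plant, the controller hence takes at least $\ln T/(240\,\varepsilon\ln P)$ measurements by time $T$. ∎

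We return to the full class of Assumption 1 and combine the two bounds.

**Corollary 2.** Consider the system (1) under Assumptions 1 and 2 in the noiseless case, with $n\ge2$ and $L\ge5n$. For any function $\Phi\ge0$, the following are equivalent.

1. Some controller satisfying Assumption 3 achieves $\bar e(t)\to0$ and $\bar N(T)\le\Phi(T)$ for all large $T$.
2. $\Phi(T)/\ln T\to\infty$.

*Proof.* The second statement implies the first by Theorem 1(b). Conversely, if $\bar e(t)\to0$, then (6) holds with one $\bar t$ and every $\varepsilon>0$. Theorem 3 gives $\bar N(T)/\ln T\to\infty$. ∎

### D. Discussion

Theorem 3 also shows that the order $\ln T$ in Theorem 1(a) is optimal when the tolerance is small for the given input bound. Neither a higher finite smoothness nor measurements of $\dot x_n$ change the threshold. The system order affects the constants and the speed of convergence, but the threshold is the same for all $n\ge2$.

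The small number of measurements has a price. The convergence in Theorem 1(b) can be very slow, and we claim neither an exponential rate nor Lyapunov stability of $e=0$. The required precision also grows with the length of an epoch, in agreement with data-rate theorems [13].

Under persistent disturbances, a positive measurement rate is unavoidable even for the known plant $(f_0,1)$ and $y_d=0$. While both states stay in $Q$, the disturbances $0$ and $\delta$ separate them by at least $\delta e^{t-1}/n!$ after an unobserved time $t\ge1$. Keeping the error below one therefore forces inter-event times of at most $\ln(1/\delta)+O(1)$. For $L\ge5n$, the dependence of the rate in Corollary 1 on $\delta$ is thus optimal up to the factor $\ln\ln(1/\delta)$.

The lower bound is a worst-case statement for deterministic controllers. It does not cover $n=1$, an exactly known input gain, continuously monitored triggers, or analytic classes such as the one induced by the squared exponential kernel. We also do not know whether the second logarithm in Theorem 2 is necessary.

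## VI. Conclusion

For unknown Lipschitz systems in canonical form with $n\ge2$ and $L\ge5n$, this article determines which budgets of exact measurements allow a deterministic controller with bounded input to achieve uniform asymptotic tracking. They are exactly those that grow faster than $\ln T$. Sufficiency follows from recording and replaying accurately docked motions. Necessity follows from perturbations of the plant that remain hidden from all past measurements.

## Appendix: Proof of Theorem 2

We use the initialization and grid of Sec. IV-A and the epochs of Theorem 1. The step length $h$ is a fixed, sufficiently small power of $1/2$ of order $\varepsilon$. All data are deleted between epochs. It suffices to control an epoch of $M$ steps with $C_\varepsilon\ln^2M$ measurements at multiples of $h/4$, since summing over the epochs then gives $C_\varepsilon\ln^2T$.

*Step maps.* Let $\Lambda=\operatorname{diag}(h^n,\dots,h)$ and $\zeta_k=\Lambda^{-1}(x(\sigma_k)-z_k)$. In step $0$, and at the first occurrence of each pair $(z,z')=(z_k,z_{k+1})$ with $k\ge1$, run one stage of Lemma 1 with $\tau=h$ and $\tau'=0$, and measure at its end. By (4), $\|\zeta_{k+1}\|\le1/2$. Keep the estimates $\hat f,\hat g$ for this pair.

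At later occurrences, use inputs of the form
$$u_p=(\nu_p-\hat f)/\hat g,\qquad I_h[\nu_p]=z'-e^{Ah}z+\Lambda p.$$
For $(\zeta_k,p)$ in $W=\{\|\zeta\|\le1,\ \|p\|\le4\}$, they are bounded by $C$ and give

$$\zeta_{k+1}=e^A\zeta_k+p+E(\zeta_k,p),\qquad E=\Lambda^{-1}I_h\big[f(x)-\hat f+(g(x)-\hat g)u_p\big].$$

During the step, $|f-\hat f|+|g-\hat g|\le Ch$. As functions of $(\zeta,p)$, the state is $Ch$-Lipschitz and the input is $C$-Lipschitz. By (2), for small $h$ the map $E$ is therefore bounded by $1/4$ and is $1/2$-Lipschitz. Since $f,g$ have Lipschitz gradients, the variational equation shows that the derivative of $E$ is Lipschitz with a known constant $C_\varepsilon$. Let $\mathcal E$ be the set of all maps $W\to\mathbb R^n$ with these three bounds.

*Learning steps.* In a learning step, measure at both ends. Choose any $\hat E\in\mathcal E$ that agrees with the values of $E$ observed in earlier learning steps for this pair. Solve $p=-e^A\zeta_k-\hat E(\zeta_k,p)$, whose right side is a contraction on $\|p\|\le4$. Then

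$$\zeta_{k+1}=(E-\hat E)(\zeta_k,p),\qquad\|\zeta_{k+1}\|\le1/2.$$

*Replays.* Put $\rho=8^{-M-1}$. Call an index $k\ge1$ *settled* if step $k-1$ was a replay, or if it ended with a measurement showing $\|\zeta_k\|\le8^k\rho$.

Suppose that $k$ is settled and that the same pair occurred in an earlier learning step $l$ with $l$ and $l+1$ settled. Then replay the input of step $l$ without measuring. By induction,

$$\|\zeta_{k+1}\|\le\|\zeta_{l+1}\|+\tfrac72\big(\|\zeta_k\|+\|\zeta_l\|\big)\le8^{k+1}\rho.$$

All remaining steps are learning steps. Thus $\|\zeta_k\|\le1/2$ for all $k\ge1$, and $\|e\|\le Ch\le\varepsilon$.

*Counting the steps.* Let $m=2n+2$, and fix $\gamma>1$ with $\gamma^2m<m+1$. Call a step *exceptional* if it is step $0$, a first occurrence, or a learning step with

$$\|\zeta_{k+1}\|>\max\{\rho,\|\zeta_k\|^\gamma\}.$$

A nonexceptional learning step from a settled index ends at a settled index, so it occurs at most once per pair. Every maximal run of nonexceptional steps from unsettled indices directly follows an exceptional step. It has length $O(\ln M)$, because the error bound is raised to the power $\gamma$ in each step until it reaches $\rho$.

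It remains to bound the exceptional learning steps for one pair by $C_\varepsilon\ln M$. Cover $(\rho,1/2]$ by $O(\ln M)$ bands $(a^\gamma,a]$. We show that $\|\zeta_{k+1}\|$ falls into a given band in at most $C_\varepsilon$ of these steps.

Let $p^*$ solve $p^*+E(0,p^*)=0$. Each such step has $\|\zeta_k\|\le a^{1/\gamma}$, and the step equation gives $\|p-p^*\|\le9a^{1/\gamma}$. List the points $(\zeta_k,p)$ of these steps in temporal order as $w_1,w_2,\dots$. For the $i$-th step, let $G_i$ be a component of $E-\hat E$ with $|G_i(w_i)|>a^\gamma$. The function $G_i$ is $1$-Lipschitz and vanishes at $w_j$ for $j<i$.

If there are $m$ such steps, the matrix $[G_i(w_j)]_{i,j\le m}$ is triangular, and its determinant has modulus greater than $a^{\gamma m}$. Its entries are at most $19a^{1/\gamma}$ in modulus. Replacing each $G_i$ by its affine Taylor polynomial at $(0,p^*)$ changes the entries by at most $C_\varepsilon a^{2/\gamma}$. The resulting matrix is singular, because the affine functions on $\mathbb R^{2n}$ form a space of dimension $m-1$. Hence

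$$a^{\gamma m}\le C_\varepsilon\,a^{(m+1)/\gamma}.$$

This is impossible for $a$ below some $a_0(n,L,\varepsilon)>0$. For $a\ge a_0$, the points $w_i$ are $a_0^\gamma$ apart in the bounded set $W$, so their number is again at most $C_\varepsilon$.

There are thus at most $C_\varepsilon\ln M$ exceptional steps and $C_\varepsilon\ln^2M$ measurements in the epoch. ∎
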